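\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\bbV}{\mathbb{V}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inp}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\spn}{span}

\title{Stochastic gradient with few stored vectors:\\
how much memory does variance reduction need?}
\author{Claude}
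\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least-squares control variates accelerate stochastic gradient descent for
expectations over a known continuous distribution, but they store a growing
number of past gradients. We ask how many vectors must be stored by a method
that evaluates one gradient per iteration, at a fresh random sample, and
combines gradients linearly. If the gradient at the minimizer lies in an
approximation space of dimension $m$, there is a threshold at $m$ vectors.
For condition number $\kappa\le\sqrt m$, accuracy $\varepsilon$ costs
$O(m\log(1/\varepsilon))$ iterations with $m$ vectors. With any number of
vectors between $3$ and $m/2$, the worst-case cost is
$\Theta(m\sqrt\kappa\log^2(1/\varepsilon))$. If the projection error decays
exponentially, the optimal error after $k$ iterations with
$3\le M\lesssim\sqrt k$ vectors is $\exp(-\Theta(M+k^{1/3}))$. The exponent
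$1/3$, previously obtained by storing order $k^{2/3}$ gradients, is thus
attained with three vectors and is optimal for bounded memory.
\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:prob}
\min_{u\in U}J(u):=\E_{Y\sim\rho}[g(u,Y)],
\end{equation}
where $U$ is a Hilbert space, $J$ is strongly convex, and the distribution
$\rho$ is known. In PDE-constrained optimization an element of $U$ is a whole
field, often in space and time. Gradients are then expensive to store as well
as to compute, while scalars are cheap.

Stochastic gradient descent (SGD) stores only its iterate, and its error
decays like $k^{-1/2}$. Nobile, Raviola and Schaeffer \cite{NRS} obtain much
faster rates by exploiting the regularity of $y\mapsto\nabla g(u^*,y)$, where
$u^*$ is the minimizer. Their method, SG-LSCV, draws a fresh sample $Y_k$ at
each iteration and corrects $\nabla g(u_k,Y_k)$ by a control variate, fitted by
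weighted least squares \cite{CM} to a window of past gradients. For a fixed
approximation space of dimension $m$ the window holds order $m\log m$
gradients, and the error decays geometrically down to a floor. For growing
spaces with exponentially decaying projection error, they prove the rate
$\exp(-ck^{1/3})$ with a window of order $k^{2/3}$.

In this paper we ask \emph{how much of this memory is necessary}.

\subsection{Memory in variance-reduced methods}
For finite sums, SAGA \cite{SAGA} stores one gradient per term. SVRG
\cite{SVRG} stores a few vectors, but it evaluates each sampled term twice and
sweeps over all the terms. Intermediate schemes are studied in \cite{RS}. For
continuous distributions, the recent method CARGO \cite{GPU} uses one fresh
sample per iteration and attains minimax rates for jointly Lipschitz
gradients. It too keeps past gradients.

The lower bounds of \cite{Nes,AS,GPU} count gradient evaluations and do not
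improve when the memory is restricted. We know of no earlier result showing
that a table of gradients is necessary for variance reduction. For a finite
sum, geometric convergence needs no table even with fresh samples: one can
wait until every index has appeared and accumulate the full gradient in one
vector. We shall see that continuous distributions behave differently.

\subsection{Summary of main contributions}
We consider methods that keep $M$ vectors of $U$ and arbitrarily many scalars,
and evaluate one gradient at one fresh sample per iteration
(Definition~\ref{def:method}). SG-LSCV is such a method. Let $\kappa$ denote
the condition number.
\begin{enumerate}
\item We give a method with \emph{three} stored vectors that works for
arbitrary approximation spaces under the convexity and Lipschitz assumptions
of \cite{NRS}. It replaces the control variate by scalar weights computed
online (Theorem~\ref{thm:three}).

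\item We prove a memory threshold for a fixed space of dimension
$m\ge\kappa^2$ (Theorem~\ref{thm:fixed}). With $m$ vectors,
$O(m\log(1/\varepsilon))$ iterations suffice. For Gaussian parameters, no
method with at most $m-2$ vectors converges geometrically over the problem
class, and for $3\le M\le m/2$ the complexity is
\[
\Theta\big(m\sqrt\kappa\,\log^2(1/\varepsilon)\big).
\]
Half of the table is therefore no better than three vectors.

\item For projection errors decaying like $e^{-\eta m}$, we determine the
optimal error $\calE(k,M)$ in the same setting (Theorem~\ref{thm:var}). Up to
absolute constants, for large $k$,
\[
\log\frac1{\calE(k,M)}\asymp \eta M+\Big(\frac{\eta k}{\sqrt\kappa}\Big)^{1/3},
\qquad 3\le M\le\sqrt{k/(96\eta)}.
\]

\item For bounded $M$, the same rates are optimal for univariate Legendre
polynomials with arcsine sampling, the spaces and measure of the first
numerical experiment in \cite{NRS}.
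\end{enumerate}
The lower bounds are the main contribution. They hold even if the coefficients
of the method may depend on $g$ itself.

\subsection{Other related approaches}
Memory lower bounds counted in bits are known for nonsmooth convex
optimization \cite{MSSV,MNS} and for streaming linear regression. In the
latter problem, with Gaussian data in dimension $d$ and subquadratic memory,
$\Omega(d\log\log(1/\varepsilon))$ samples are needed by \cite{SSV}, and
$\Omega(d\log(1/\varepsilon))$ by \cite{OAI}. In our model a cost of the last
form is needed to remove the noise from \emph{one} gradient. The new point is
that it must be paid again for each of $\sqrt\kappa\log(1/\varepsilon)$
successive gradients. Our hard problem modifies Nesterov's tridiagonal
quadratic \cite{Nes}, and our model refines his span assumption.

The online weights are a randomized Kaczmarz iteration \cite{SV} for the
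equations that make a cubature rule exact. They are related to the
least-squares cubature of \cite{MN}, whose weights need all the nodes in
advance. The method with $m$ vectors, which we include for comparison, is a
routine combination of SAGA-type sketching \cite{GRB} with online projection
updates \cite{GNT}.

\subsection{Organization of the paper}
Section~\ref{sec:alg} defines the model and the algorithms, and
Section~\ref{sec:conv} analyzes their convergence. Section~\ref{sec:lower}
proves the lower bounds, with one lemma deferred to the appendix.
Section~\ref{sec:rates} combines the two sides.

\section{Methods with few stored vectors}\label{sec:alg}

\subsection{Problem setting and memory model}
Let $U$ be a real separable Hilbert space and let $\rho$ be a probability
measure on $\Gamma$. For functions on $\Gamma$, $\norm\cdot$ is the
$L^2_\rho$ norm. We assume that $\nabla g(u,\cdot)\in L^2_\rho(\Gamma;U)$ and
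$\nabla J(u)=\int\nabla g(u,\cdot)\,d\rho$. The letters $c,C$ denote positive
absolute constants.

\begin{assumption}\label{as:main}
The function $J$ is $\alpha$-strongly convex, and
$\norm{\nabla g(u,\cdot)-\nabla g(u',\cdot)}\le L\norm{u-u'}$ for all
$u,u'\in U$.
\end{assumption}

This follows from the two standing assumptions of \cite{NRS}, and it implies
that $\nabla J$ is $L$-Lipschitz. We set $\kappa:=L/\alpha$ and assume
$\kappa\ge4$. We write $\psi^*:=\nabla g(u^*,\cdot)$, which has mean zero, and
$\sigma:=\norm{\psi^*}$. The initial guess is $0$.

\begin{definition}\label{def:method}
An \emph{$M$-vector method} generates subspaces $S_k\subset U$, adapted to a
filtration $(\calF_k)$, with $S_0=\{0\}$ and $\dim S_k\le M$. At iteration $k$
it draws $Y_k$ from a conditional law $\mu_k$ given $\calF_k$, picks
$u_k\in S_k$, and chooses
\[
S_{k+1}\subset S_k+\spn\{\nabla g(u_k,Y_k)\}.
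\]
After $k$ iterations it returns some $\hat u_k\in S_k$. The choices of $u_k$
and $S_{k+1}$ may depend on $\calF_k$, on $Y_k$, and on $g$.
\end{definition}

One should think of $S_k$ as the span of the stored vectors. SGD is a
$1$-vector method. SG-LSCV with a window of $s$ gradients, a fixed sampling
measure and the tensor-product spaces below is an $(s+1)$-vector method,
because its control variate takes values in the span of the window. The
definition excludes coordinatewise operations and preconditioners.

\subsection{Approximation spaces and sampling measures}
Let $\calV_1\subset\calV_2\subset\cdots$ be subspaces of $L^2_\rho(\Gamma)$,
where $\calV_m$ has the orthonormal basis $\phi_1=1,\phi_2,\dots,\phi_m$. Put
\[
\calK(y,y'):=\sum_{j=1}^m\phi_j(y)\phi_j(y'),\qquad
\bbV_m:=\calV_m\otimes U,\qquad e_m:=\norm{\psi^*-\Pi\psi^*},
\]
where $\Pi$ is the orthogonal projection onto $\bbV_m$. Note that
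$e_1=\sigma$. Our algorithms sample from a measure $\mu$ whose weight
$w=d\rho/d\mu$ satisfies
\begin{equation}\label{eq:samp}
w(y)\le2,\qquad w(y)\calK(y,y)\le2m.
\end{equation}
The mixture $d\mu=\frac12(1+\calK(y,y)/m)\,d\rho$ always satisfies
\eqref{eq:samp}.

The lower bounds concern two examples. In each we specify the
\emph{admissible} laws $\mu_k$; this expresses that the samples are fresh. The
constant $2$ in these conditions could be replaced by any larger one.

\begin{example}[Gaussian parameters]\label{ex:gauss}
Let $\rho$ be the standard Gaussian measure on $\R^{\mathbb N}$ and
$\calV_m=\spn\{1,y_1,\dots,y_{m-1}\}$. A law is admissible if
$\norm{d\mu_k/d\rho}_{L^2_\rho}\le2$. Since
$\int(\calK(y,y)/m)^2d\rho\le3/2$, this includes $\rho$, the optimal measure
of \cite{CM}, and the mixture above.
\end{example}

\begin{example}[Legendre polynomials]\label{ex:leg}
Let $\rho$ be uniform on $[-1,1]$ and let $\calV_m$ consist of the polynomials
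of degree less than $m$. A law is admissible if its density with respect to
the arcsine law is at most $2$. For the arcsine law itself
$w=\frac\pi2\sqrt{1-y^2}$, and the inequality
$\sqrt{1-y^2}\,\phi_j(y)^2\le4/\pi$ \cite{Lor} gives \eqref{eq:samp}. It also
shows that $\rho$ and the optimal measure are admissible.
\end{example}

\subsection{The algorithms}
We first define a cubature rule whose $i$-th weight depends only on the first
$i$ nodes. Fix $0<\gamma\le1/(2m)$ and draw $Y_1,\dots,Y_n$ independently from
$\mu$. Starting from $r_0=1\in\calV_m$, set
\begin{equation}\label{eq:cub}
\omega_i=\gamma\,w(Y_i)\,r_{i-1}(Y_i),\qquad
r_i=r_{i-1}-\omega_i\calK(Y_i,\cdot),\qquad
Q_nf=\sum_{i=1}^n\omega_if(Y_i).
\end{equation}
The function $r_i$ is stored as $m$ scalars, and $Q_nf$ is accumulated in one
vector of $U$. We use this rule inside Nesterov's accelerated method.

\begin{algo}[three vectors]\label{alg:three}
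Let $\theta=\kappa^{-1/2}$ and $x_0=z_0=0$. For $t=0,\dots,N-1$, compute with
$n$ fresh samples
\begin{align*}
p_t&=\frac{x_t+\theta z_t}{1+\theta},& G_t&=Q_n[\nabla g(p_t,\cdot)],\\
x_{t+1}&=p_t-\frac1LG_t,& z_{t+1}&=(1-\theta)z_t+\theta p_t-\frac\theta\alpha G_t .
\end{align*}
Return $x_N$.
\end{algo}
This takes $nN$ iterations in the sense of Definition~\ref{def:method}. It
stores $p_t$, $z_t$ and the partial sum of $G_t$.

\begin{algo}[$m$ vectors]\label{alg:full}
Let $\gamma=1/(12m)$, $\tau=1/(48\alpha\max\{m,\kappa^2\})$, $u_0=0$ and
$v_0=0$. At iteration $k$, draw $Y_k\sim\mu$ and set
\[
D_k=w(Y_k)\big(\nabla g(u_k,Y_k)-v_k(Y_k)\big),\quad
u_{k+1}=u_k-\tau D_k,\quad
v_{k+1}=v_k+\gamma\big(\calK(Y_k,\cdot)-1\big)D_k .
\]
\end{algo}
The control variate $v_k\in\bbV_m$ has mean zero, so it has $m-1$ coefficients
in $U$. Together with $u_k$, this makes $m$ vectors.

\section{Convergence analysis}\label{sec:conv}
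Throughout this section, Assumption~\ref{as:main} and \eqref{eq:samp} hold.

\subsection{Error of the online cubature}
\begin{lemma}\label{lem:cub}
For every $f\in L^2_\rho(\Gamma;U)$,
\[
\Big(\E\big\|Q_nf-\textstyle\int f\,d\rho\big\|^2\Big)^{1/2}
\le e^{-\gamma n/2}\norm{\Pi f}+\sqrt{2\gamma}\,\norm{f-\Pi f}.
\]
\end{lemma}
\begin{proof}
Let $a_i(y):=\E[r_i(y)^2]$. By the reproducing property,
$\omega_i\calK(Y_i,y)$ has conditional mean $\gamma r_{i-1}(y)$ given the past.
Hence
\[
a_i(y)=(1-2\gamma)a_{i-1}(y)
+\gamma^2\int w(y')a_{i-1}(y')\calK(y',y)^2\,d\rho(y').
\]
We have $\int\calK(y',y)^2d\rho(y')=\calK(y,y)$ and
$0\le1-2\gamma\le1-2\gamma+2m\gamma^2\le1-\gamma$. We first integrate the
recursion in $y$, and then instead multiply it by $w(y)$ and take the
supremum. By \eqref{eq:samp} and induction, this gives
\[
\E\norm{r_i}^2\le(1-\gamma)^i,\qquad \sup_yw(y)a_i(y)\le2(1-\gamma)^i.
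\]

Write $f=v+h$ with $v=\Pi f$. Since $Q_nv=\int(1-r_n)v\,d\rho$, the error on
$v$ is at most $\norm{r_n}\norm v$. The function $h$ is orthogonal to
$\bbV_m$. Thus $\int h\,d\rho=0$, and $\omega_ih(Y_i)$ has conditional mean
$\gamma\int r_{i-1}h\,d\rho=0$. Therefore
\[
\E\norm{Q_nh}^2=\gamma^2\sum_{i=1}^n\int w(y)a_{i-1}(y)\norm{h(y)}^2d\rho(y)
\le2\gamma\norm h^2 .
\]
Minkowski's inequality concludes the proof.
\end{proof}

\subsection{Convergence with three vectors}
\begin{theorem}\label{thm:three}
Let $\gamma^{-1}=\max\{2m,288\kappa^2\}$, and let $n$ satisfy
$e^{-\gamma n/2}\le1/(12\kappa)$. Then Algorithm~\ref{alg:three} satisfies
\[
\big(\E\norm{x_N-u^*}^2\big)^{1/2}\le
\sqrt{2\kappa}\,e^{-N/(4\sqrt\kappa)}\norm{u^*}+\frac{6\zeta}\alpha,
\qquad \zeta:=e^{-\gamma n/2}\sigma+\sqrt{2\gamma}\,e_m .
\]
\end{theorem}
\begin{proof}
Let $J^*=J(u^*)$ and $F(x,z):=J(x)-J^*+\frac\alpha2\norm{z-u^*}^2$. We recall
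the standard estimate for one exact step $(x,z)\mapsto(x^+,z^+)$, in which
$G=\nabla J(p)$. Smoothness, convexity and strong convexity give
\[
J(x^+)-J^*\le(1-\theta)(J(x)-J^*)+\inp{G}{(1-\theta)(p-x)+\theta(p-u^*)}
-\frac{\alpha\theta}2\norm{p-u^*}^2-\frac{\norm G^2}{2L}.
\]
Expanding the square and using $\theta^2/\alpha=1/L$ gives
\[
\frac\alpha2\norm{z^+-u^*}^2\le\frac{\alpha(1-\theta)}2\norm{z-u^*}^2
+\frac{\alpha\theta}2\norm{p-u^*}^2-\theta\inp G{(1-\theta)z+\theta p-u^*}
+\frac{\norm G^2}{2L}.
\]
The inner products cancel in the sum, because $(1+\theta)p=x+\theta z$. Hence
$F(x^+,z^+)\le(1-\theta)F(x,z)$.

Now let $\xi_t:=G_t-\nabla J(p_t)$ and $F_t:=F(x_t,z_t)$. The error $\xi_t$
moves $x^+$ by $-\xi_t/L$ and $z^+$ by $-\theta\xi_t/\alpha$. The function
$\sqrt{J-J^*}$ is $\sqrt{L/2}$-Lipschitz, since
$\norm{\nabla J}^2\le2L(J-J^*)$. The triangle inequality in $\R^2$ then yields
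\[
\sqrt{F_{t+1}}\le(1-\theta/2)\sqrt{F_t}+\norm{\xi_t}/\sqrt L .
\]
By Lemma~\ref{lem:cub} and Assumption~\ref{as:main}, the conditional root mean
square of $\norm{\xi_t}$ is at most
\[
\zeta+\big(e^{-\gamma n/2}+\sqrt{2\gamma}\big)L\norm{p_t-u^*}
\le\zeta+\frac\alpha6\norm{p_t-u^*}.
\]
As $p_t$ is a convex combination of $x_t$ and $z_t$, we have
$\norm{p_t-u^*}\le\sqrt{2F_t/\alpha}$. Using $\sqrt2/6\le1/4$, we obtain
\[
(\E F_{t+1})^{1/2}\le(1-\theta/4)(\E F_t)^{1/2}+\zeta/\sqrt L .
\]
Thus $(\E F_N)^{1/2}\le e^{-\theta N/4}\sqrt{F_0}+4\zeta/\sqrt\alpha$. The
claim follows from $F_0\le L\norm{u^*}^2$ and
$\norm{x_N-u^*}^2\le2F_N/\alpha$.
\end{proof}

\subsection{Convergence with $m$ vectors}
\begin{theorem}\label{thm:full}
Algorithm~\ref{alg:full} satisfies
\[
\E\norm{u_k-u^*}^2\le\exp\Big(-\frac{k}{48\max\{m,\kappa^2\}}\Big)
\Big(\norm{u^*}^2+\frac{\sigma^2}{\alpha^2}\Big)+\frac{e_m^2}{\alpha^2}.
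\]
\end{theorem}
\begin{proof}
Let $v^*=\Pi\psi^*$, $a_k=\norm{u_k-u^*}^2$, $b_k=\norm{v_k-v^*}^2$ and
$f_k=\nabla g(u_k,\cdot)-v_k$. Then $\norm{f_k}^2\le3(L^2a_k+b_k+e_m^2)$. The
conditional mean of $D_k$ is $\nabla J(u_k)$, so
\[
\E[a_{k+1}\mid\calF_k]\le(1-2\tau\alpha)a_k+6\tau^2(L^2a_k+b_k+e_m^2).
\]
The conditional mean of $v_{k+1}-v_k$ is $\gamma$ times the projection of
$f_k$ onto the mean-zero functions of $\bbV_m$. Moreover,
$\inp{v_k-v^*}{f_k}\le-b_k+L\sqrt{a_kb_k}\le(L^2a_k-b_k)/2$. With
\eqref{eq:samp} and $\gamma=1/(12m)$, this gives
\[
\E[b_{k+1}\mid\calF_k]\le(1-\gamma)b_k+\gamma L^2a_k+2m\gamma^2\norm{f_k}^2
\le\Big(1-\frac\gamma2\Big)b_k+\frac{3\gamma}2L^2a_k+\frac\gamma2e_m^2 .
\]
Put $\chi=24\tau^2/\gamma$ and $\Psi_k=a_k+\chi b_k$. By the choice of $\tau$,
\[
\E[\Psi_{k+1}\mid\calF_k]\le(1-2\tau\alpha+42\tau^2L^2)a_k
+\Big(1-\frac\gamma4\Big)\chi b_k+18\tau^2e_m^2
\le(1-\tau\alpha)\Psi_k+18\tau^2e_m^2 .
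\]
We iterate this bound and use $\chi\le\alpha^{-2}$,
$18\tau/\alpha\le\alpha^{-2}$ and $b_0\le\sigma^2$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
Nesterov's quadratic forces a method to discover the coordinates of $u^*$ one
at a time. We add noise in $d$ further directions. On a quadratic problem, a
method could drown this noise by querying a large multiple of its iterate, so
we also make the objective saturate outside a small set. A gradient then
carries useful information on the next coordinate only if most of the noise
has been removed from the query point.

\subsection{The hard problem}
Let $b:\Gamma\to\R^d$ be square integrable with $\int b\,d\rho=0$. Fix a noise
amplitude $\nu>0$ and an accuracy
\begin{equation}\label{eq:eps}
0<\varepsilon\le\frac{\nu}{1000\kappa L}.
\end{equation}
Set
\[
\lambda=\sqrt{\frac{\nu}{L\varepsilon}},\qquad R=\lambda\varepsilon,\qquad
R'=R\kappa^{-1/4},\qquad\beta=\frac{L-\alpha}4,\qquad
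q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},
\]
and note that $L\lambda R=\nu$.

Let $U=\ell^2\oplus\R^d$, with elements $u=(x,z)$, and let $\delta_1$ be the
first unit vector of $\ell^2$. Define $(Ax)_j=2x_j-x_{j-1}-x_{j+1}$, with
$x_0=0$, and $Tu=(x-Ax/4,z)$. Then $0\le T\le I$. Let $h_R$ be the Huber
function, equal to $t^2/2$ for $t\le R$ and to $Rt-R^2/2$ for $t>R$. The hard
problem is
\begin{equation}\label{eq:hard}
g(u,y)=\frac L2\norm u^2-4\beta\,h_R\big(\norm{T^{1/2}u}\big)-\beta R'x_1
+\nu\inp{b(y)}z .
\end{equation}

\begin{lemma}\label{lem:hard}
Each $g(\cdot,y)$ is $\alpha$-strongly convex with $L$-Lipschitz gradient. The
minimizer of $J$ is $u^*=((R'q^j)_{j\ge1},0)$. It satisfies
$\norm{u^*}\le\nu/L$ and $\psi^*=(0,\nu b)$. For every $u=(x,z)$ there is
$\vartheta\in(0,1]$ with $\vartheta\norm z\le R$ such that
\begin{equation}\label{eq:grad}
\nabla g(u,y)=(L-4\beta\vartheta)u+(\xi,\nu b(y)),\qquad
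\xi=\beta\vartheta Ax-\beta R'\delta_1 .
\end{equation}
\end{lemma}
\begin{proof}
The function $u\mapsto h_R(\norm{T^{1/2}u})$ is convex. Its gradient is
$T^{1/2}P_RT^{1/2}u$, where $P_R$ is the projection onto the ball of radius
$R$, so it is $1$-Lipschitz. Since $4\beta=L-\alpha$, the first claim follows.
This gradient equals $\vartheta Tu$ with
$\vartheta=\min\{1,R/\norm{T^{1/2}u}\}$, which gives \eqref{eq:grad}. The bound
on $\vartheta\norm z$ follows from $\norm{T^{1/2}u}\ge\norm z$.

The stated point has squared norm $R'^2q^2/(1-q^2)\le R'^2\sqrt\kappa/4=R^2/4$.
Hence $\vartheta=1$ there, and $\nabla J=(\alpha x+\beta Ax-\beta R'\delta_1,0)$.
This vanishes because $\alpha q=\beta(1-q)^2$. Finally, $R\le\nu/L$.
\end{proof}

\subsection{A potential for the stored subspace}
For a subspace $Z\subset\R^d$, let $b_\parallel$ and $b_\perp$ be the
components of $b(y)$ in $Z$ and $Z^\perp$. Write $\norm\cdot_F$ for the
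Hilbert--Schmidt norm. The following quantity bounds the progress that one
sample allows:
\begin{equation}\label{eq:Theta}
\Theta_M(b):=\sup\int\log\Big(1+\frac{4+2\norm{Bb_\parallel}^2}
{\norm{b_\perp}^2}\Big)\,d\mu .
\end{equation}
The supremum is over admissible laws $\mu$, subspaces $Z$ with $\dim Z\le M$,
and linear maps $B:Z\to\ell^2$ with $\norm B_F\le1$.

\begin{proposition}\label{prop:lower}
Assume \eqref{eq:eps}. If an $M$-vector method with admissible sampling laws
achieves $\E\norm{\hat u_k-u^*}^2\le\varepsilon^2$ on problem \eqref{eq:hard},
then
\[
k\ge\frac{\sqrt\kappa}{50\,\Theta_M(b)}\log^2\frac{\nu}{L\varepsilon}.
\]
\end{proposition}
\begin{proof}
We may assume $\Theta_M(b)<\infty$. Call a subspace $S\subset U$ a
\emph{graph} if $S=\{(Xz,z):z\in Z\}$, where $Z\subset\R^d$ is a subspace and
$X$ is a linear map from $Z$ to the finitely supported sequences. For a graph,
define
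\[
\Phi(S):=\norm{\Lambda X}_F^2,\qquad(\Lambda x)_j:=\lambda^jx_j .
\]
A subspace of a graph is obtained by restricting $X$. It is therefore a graph,
with no larger value of $\Phi$. The space $S_0=\{0\}$ is a graph with
$\Phi(S_0)=0$.

\paragraph{One iteration.}
Suppose that $S=S_i$ is a graph, and write $\Phi=\Phi(S)$. Let $u=(Xz,z)\in S$
be the query point and $y$ the sample. By \eqref{eq:grad},
\[
S^+:=S+\spn\{\nabla g(u,y)\}=S+\spn\{(\xi,\nu b(y))\}
=S+\spn\{(\xi/\nu-Xb_\parallel,\,b_\perp)\}.
\]
Since $\dim Z\le M$ and $\Theta_M(b)<\infty$, we have $b_\perp\ne0$ almost
surely. Then $S^+$ is a graph over $Z\oplus\spn\{b_\perp\}$, and
\begin{equation}\label{eq:update}
\Phi(S^+)=\Phi+\frac{\norm{\Lambda(\xi/\nu-Xb_\parallel)}^2}{\norm{b_\perp}^2}.
\end{equation}

For finitely supported $x$ we have
$\norm{\Lambda Ax}\le(2+\lambda+\lambda^{-1})\norm{\Lambda x}
\le4\lambda\norm{\Lambda x}$. The saturation gives
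$\vartheta\norm{\Lambda Xz}\le\sqrt\Phi\,\vartheta\norm z\le R\sqrt\Phi$. As
$\beta\le L/4$ and $R'\le R$,
\[
\norm{\Lambda\xi}\le L\lambda R\big(\sqrt\Phi+\tfrac14\big)
=\nu\big(\sqrt\Phi+\tfrac14\big).
\]
This holds for every $u\in S$, so the query point may depend on $y$. In
particular $\norm{\Lambda\xi/\nu}^2\le2(1+\Phi)$, and \eqref{eq:update} implies
\[
\frac{1+\Phi(S_{i+1})}{1+\Phi(S_i)}\le
1+\frac{4+2\norm{Bb_\parallel}^2}{\norm{b_\perp}^2},
\qquad B:=\frac{\Lambda X}{\sqrt{1+\Phi}} .
\]
Here $Z$ and $B$ are $\calF_i$-measurable, and $\norm B_F\le1$. By induction,
every $S_i$ is almost surely a graph, and
\begin{equation}\label{eq:growth}
\E\log(1+\Phi(S_k))\le k\,\Theta_M(b).
\end{equation}

\paragraph{An accurate output needs a large potential.}
By \eqref{eq:eps} and $\kappa\ge4$, we have $\lambda\ge16\sqrt\kappa$ and
$\log\lambda\ge4$. Let $j=\lfloor\frac18\sqrt\kappa\log\lambda\rfloor$. Then
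$j\ge1$ and $j\ge\frac1{16}\sqrt\kappa\log\lambda$. Since
$\log(1/q)\le2/(\sqrt\kappa-1)\le4/\sqrt\kappa$, the $j$-th coordinate of $u^*$
satisfies
\[
R'q^j\ge\varepsilon\lambda\kappa^{-1/4}\lambda^{-1/2}\ge4\varepsilon .
\]
By Markov's inequality, with probability at least $3/4$ the output
$\hat u_k=(x,z)$ is within $2\varepsilon$ of $u^*$. On this event
$x_j\ge2\varepsilon\ge\norm z$, and so
\[
\lambda^jx_j\le\norm{\Lambda x}\le\sqrt{\Phi(S_k)}\,\norm z
\le\sqrt{\Phi(S_k)}\,x_j .
\]
Thus $\Phi(S_k)\ge\lambda^{2j}$ on this event, and \eqref{eq:growth} gives
\[
k\,\Theta_M(b)\ge\frac32\,j\log\lambda\ge\frac3{32}\sqrt\kappa\log^2\lambda
=\frac3{128}\sqrt\kappa\log^2\frac\nu{L\varepsilon}.\qedhere
\]
\end{proof}

\subsection{The two examples}
\begin{lemma}\label{lem:gauss}
In Example~\ref{ex:gauss}, let $b(y)=(y_1,\dots,y_d)$. If $M<d$, then
$\Theta_M(b)\le C/(d-M)$.
\end{lemma}
\begin{proof}
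By the Cauchy--Schwarz inequality and admissibility, it suffices to bound the
$L^2_\rho$ norm of the integrand in \eqref{eq:Theta}. Under $\rho$, the
variables $V=4+2\norm{Bb_\parallel}^2$ and $W=\norm{b_\perp}^2$ are
independent. The variable $W$ is chi-squared with $p\ge d-M$ degrees of
freedom. The variable $\norm{Bb_\parallel}^2$ is a combination of squared
standard Gaussians with nonnegative coefficients of sum at most $1$. Hence
$\norm V_{L^2_\rho}\le4+2\sqrt3<8$.

If $p\ge5$, then $\E W^{-2}=1/((p-2)(p-4))\le9/p^2$, so
$\norm{\log(1+V/W)}_{L^2_\rho}\le24/p$. If $1\le p\le4$, we use
$\log(1+V/W)\le V+\log(1+1/W)$, whose $L^2_\rho$ norm is bounded by an absolute
constant.
\end{proof}

\begin{lemma}\label{lem:leg}
In Example~\ref{ex:leg}, let $b=\sqrt2\,(T_1,T_3,\dots,T_{2d-1})$, where $T_j$
is the Chebyshev polynomial of degree $j$. Then $\int b\,d\rho=0$ and
$\norm{b(y)}^2\le2d$. If $d\ge42M$, then $\Theta_M(b)\le CM^3/d$.
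\end{lemma}
\begin{proof}
See Appendix~\ref{app:leg}.
\end{proof}

\section{Optimal rates}\label{sec:rates}
We now take $U$ to be infinite-dimensional and fix $\alpha$, $L$ and a scale
$\Delta>0$. All problems satisfy Assumption~\ref{as:main} and
$\norm{u^*}\le\Delta$. In the two examples, all methods use admissible sampling
laws. The upper bounds on the error hold for arbitrary spaces $\calV_m$ under
\eqref{eq:samp}.

\subsection{Fixed approximation space}
Consider the problems with $\psi^*\in\bbV_m$ and $\sigma\le L\Delta$. Let
$\calW(\varepsilon,M)$ be the least number of iterations in which some
$M$-vector method reaches root mean square error $\varepsilon$ on all of them.

\begin{theorem}\label{thm:fixed}
Let $m\ge\kappa^2$ and $0<\varepsilon\le\Delta/(1000\kappa m)$, and put
$\ell=\log(\Delta/\varepsilon)$.
\begin{enumerate}
\item If $M\ge m$, then $\calW(\varepsilon,M)\le Cm\ell$. If $M\ge3$, then
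$\calW(\varepsilon,M)\le Cm\sqrt\kappa\,\ell^2$.
\item In Example~\ref{ex:gauss}, if $M\le m-2$, then
$\calW(\varepsilon,M)\ge c(m-1-M)\sqrt\kappa\,\ell^2$.
\item In Example~\ref{ex:leg}, if $M\le m/84$, then
$\calW(\varepsilon,M)\ge cM^{-3}m\sqrt\kappa\,\ell^2$.
\end{enumerate}
In particular, in Example~\ref{ex:gauss},
$\calW(\varepsilon,M)\asymp m\sqrt\kappa\,\ell^2$ for all $3\le M\le m/2$.
\end{theorem}
\begin{proof}
Here $e_m=0$ and $\log(1000\kappa)\le\ell$. The first bound of item~1 follows
from Theorem~\ref{thm:full}. For the second, apply Theorem~\ref{thm:three},
where $\gamma^{-1}\le288m$, with
\[
n=\Big\lceil\frac2\gamma\log\frac{12\kappa\Delta}\varepsilon\Big\rceil,\qquad
N=\Big\lceil4\sqrt\kappa\log\frac{2\sqrt{2\kappa}\,\Delta}\varepsilon\Big\rceil .
\]

For the lower bounds, take problem \eqref{eq:hard} with $\nu=L\Delta/\sqrt m$.
We use $d=m-1$ in Lemma~\ref{lem:gauss} and $d=\lfloor m/2\rfloor$ in
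Lemma~\ref{lem:leg}. By Lemma~\ref{lem:hard}, the problem belongs to the class.
Condition \eqref{eq:eps} holds, and $\log(\nu/(L\varepsilon))\ge\ell/2$.
Proposition~\ref{prop:lower} gives items~2 and~3.
\end{proof}

\subsection{Variable approximation space}
Consider now the problems with
\begin{equation}\label{eq:decay}
e_m\le L\Delta\,e^{-\eta m}\qquad\text{for all }m\ge1 .
\end{equation}
Let $\calE(k,M)$ be the infimum, over $M$-vector methods, of the worst root
mean square error on this class after at most $k$ iterations.

\begin{theorem}\label{thm:var}
Let $H=(\eta k/\sqrt\kappa)^{1/3}$. There is $k_0=k_0(\kappa,\eta)$ such that
the following holds for all $k\ge k_0$ and $M\ge1$.
\begin{enumerate}
\item If $M\ge3$, then $\calE(k,M)\le\Delta e^{-H/4}$. If
$M\le\sqrt{k/(96\eta)}$, then $\calE(k,M)\le2\kappa\Delta e^{-\eta M}$.
\item In Example~\ref{ex:gauss}, $\calE(k,M)\ge\Delta e^{-\eta M-CH}$.
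\item In Example~\ref{ex:leg}, $\calE(k,M)\ge\Delta e^{-CMH}$.
\end{enumerate}
In particular, in Example~\ref{ex:gauss},
$\log(\Delta/\calE(k,M))\asymp\eta M+H$ for $3\le M\le\sqrt{k/(96\eta)}$.
\end{theorem}
\begin{proof}
Below, ``large'' means larger than a number depending only on $\kappa$ and
$\eta$.

\paragraph{Upper bounds.}
Run Algorithm~\ref{alg:three} with $m=\lfloor H/(3\eta)\rfloor$,
$n=\lceil4\eta m^2\rceil$ and $N=\lceil4\eta\sqrt\kappa\,m\rceil$. For large
$k$ we have $\gamma=1/(2m)$ and $nN\le(\frac{16}{27}+o(1))k\le k$. Both
$e^{-\gamma n/2}$ and $e^{-N/(4\sqrt\kappa)}$ are at most $e^{-\eta m}$. Since
$\sigma=e_1\le L\Delta$, Theorem~\ref{thm:three} bounds the error by
$(\sqrt{2\kappa}+12\kappa)\Delta e^{-\eta m}$. This is at most
$\Delta e^{-H/4}$ for large $k$.

Next, run Algorithm~\ref{alg:full} with $m=M$. If $96\eta M^2\le k$ and $k$ is
large, then $k/(48\max\{M,\kappa^2\})\ge2\eta M$. Theorem~\ref{thm:full} bounds
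the mean square error by $(1+2\kappa^2)\Delta^2e^{-2\eta M}$.

\paragraph{Gaussian parameters.}
Take problem \eqref{eq:hard} with
\[
d=M+\lceil H/\eta\rceil,\qquad
\nu=L\Delta\min\{1,\sqrt\eta\}\,e^{-\eta(d+1)} .
\]
Then $e_m^2=\nu^2\max\{d+1-m,0\}$. Since $\eta i\le e^{2\eta i}$ for $i\ge0$,
condition \eqref{eq:decay} holds, and $\norm{u^*}\le\nu/L\le\Delta$. By
Proposition~\ref{prop:lower} and Lemma~\ref{lem:gauss}, reaching error
$\varepsilon$ takes at least
$c_1(d-M)\sqrt\kappa\log^2(\nu/(L\varepsilon))$ iterations, with $c_1$
absolute.

Define $\varepsilon$ by $\log(\nu/(L\varepsilon))=2H/\sqrt{c_1}$, so that
\eqref{eq:eps} holds for large $k$. The number of iterations needed is then at
least $4\sqrt\kappa H^3/\eta=4k$. Hence $\calE(k,M)\ge\varepsilon$, and
$\log(\Delta/\varepsilon)\le\eta M+CH$ for large $k$.

\paragraph{Legendre polynomials.}
Take $d=\lceil MH/\eta\rceil$, which is at least $42M$ for large $k$, and
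$\nu=L\Delta e^{-2\eta d}/\sqrt{2d}$. Then $\sigma\le L\Delta e^{-2\eta d}$ and
$e_m=0$ for $m\ge2d$, so \eqref{eq:decay} holds. By
Proposition~\ref{prop:lower} and Lemma~\ref{lem:leg}, reaching error
$\varepsilon$ takes at least
$c_2M^{-3}d\sqrt\kappa\log^2(\nu/(L\varepsilon))$ iterations. For
$\log(\nu/(L\varepsilon))=2MH/\sqrt{c_2}$ this is at least $4k$. Hence
$\calE(k,M)\ge\varepsilon$, and $\log(\Delta/\varepsilon)\le CMH$ for large
$k$.
\end{proof}

\begin{remark}
In Example~\ref{ex:gauss}, if $k^{1/3}\ll M\ll k^{1/2}$, then
$\log(\Delta/\calE(k,M))\sim\eta M$. In this range each stored vector is worth
a factor $e^{-\eta}$ in the error, to leading order. In \cite{NRS}, the
constant in the rate $\exp(-ck^{1/3})$ can be made arbitrarily large by
lengthening the window of order $k^{2/3}$. Theorem~\ref{thm:var} shows that
order $k^{1/3}$ vectors are necessary and sufficient for this. It also shows
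that order $\sqrt k$ vectors are necessary and sufficient for the rate
$\exp(-c\sqrt k)$.
\end{remark}

\begin{remark}
Suppose instead that $e_m=O(m^{-\eta})$. Theorem~\ref{thm:three} with
$n=O(m\log m)$ and $N=O(\log m)$ gives a mean square error
$O((k^{-1}\log^2k)^{2\eta+1})$. Up to logarithms, three vectors thus attain the
best algebraic rate proved in \cite{NRS}.
\end{remark}

\section{Conclusions}
With fresh samples from a continuous distribution, the memory of a control
variate matters in a precise way. For Gaussian parameters, geometric
convergence requires a table essentially as large as the approximation space,
and half of such a table is no better than three vectors. Under exponential
decay of the projection error, $1/3$ is the optimal exponent for bounded
memory.

The lower bounds rely on the sampling model of
Definition~\ref{def:method}. They do not apply to a method that chooses its
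nodes, sees them in advance, or evaluates two gradients at one sample. For
instance, a method that knows its nodes can accumulate a rule exact on
$\calV_m$ in a single vector. The bounds also rely on the span restriction and
on an objective that is not quadratic. We leave open the analogous question
for memory counted in bits, the case of quadratic objectives, and the sharp
dependence on $M$ for Legendre polynomials.

\appendix
\section{Proof of Lemma~\ref{lem:leg}}\label{app:leg}
The components of $b$ are odd and bounded by $\sqrt2$, which gives the first
two claims. The integrand in \eqref{eq:Theta} is nonnegative. At the cost of a
factor $2$, we may therefore take $y=\cos\varphi$ with $\varphi$ uniform on the
circle. We write $\E$ for the average over $\varphi$ and $|\cdot|$ for
normalized arc length.

The components of $b$ are orthonormal for this law. Thus
$\E\norm{b_\parallel}^2\le M$ and $\E\norm{Bb_\parallel}^2\le1$. Also
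$\norm b^2=d+\sum_{j=1}^d\cos((4j-2)\varphi)$ has mean $d$ and variance $d/2$.
The function $P:=\norm{b_\perp}^2/d$ is a trigonometric polynomial of degree at
most $4d$, with $0\le P\le2$. From
$d(1-P)=(d-\norm b^2)+\norm{b_\parallel}^2$ and
$\norm{b_\parallel}^2\le2d$ we get
\begin{equation}\label{eq:P}
\E(1-P)\le\frac Md,\qquad
\E(1-P)^2\le\frac{2(d/2+2dM)}{d^2}\le\frac{5M}d .
\end{equation}
By Jensen's inequality, the integral in \eqref{eq:Theta} is at most
$\log(1+6/d)+\E[-\log P]$.

Let $E=\{P<1/2\}$. Outside $E$ we have $-\log P\le(1-P)+(1-P)^2$, and on $E$
the right-hand side is positive. By \eqref{eq:P}, it remains to prove
\begin{equation}\label{eq:goal}
\E[-\mathbf 1_E\log P]\le CM^3/d .
\end{equation}
Divide the circle into $\lfloor d/(21M)\rfloor\ge2$ equal arcs. Their common
measure $\delta$ satisfies $21M/d\le\delta\le42M/d$ and $\delta\le1/2$. By
\eqref{eq:P}, $|E|\le20M/d$, so each arc $I$ contains a point
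$\varphi_I\notin E$.

\paragraph{The contribution of one arc.}
By the Fej\'er--Riesz theorem, $P(\varphi)/2=|Q(e^{i\varphi})|^2$ for a
polynomial $Q$ of degree at most $4d$ with no zero in the open unit disc. The
function $h=-\log|Q|$ is nonnegative on the circle, and inside the disc it is
the Poisson integral of its boundary values.

Put $r=1-\delta$. We compare the two radii factor by factor, as in Rivlin's
inequality \cite{Riv}. For $|\zeta|\ge1$ and $|z|=1$,
\[
|rz-\zeta|^2-r|z-\zeta|^2=(1-r)(|\zeta|^2-r)\ge0 .
\]
Hence $|Q(rz)|\ge r^{2d}|Q(z)|$. Since $|Q(e^{i\varphi_I})|\ge1/2$ and
$\log(1/r)\le2\delta$,
\[
h(re^{i\varphi_I})\le\log2+4d\delta\le169M .
\]
For angles $|t|\le2\pi\delta$, the Poisson kernel at radius $r$ is at least
$\delta/(\delta^2+t^2)\ge1/(41\delta)$. As $-\log P\le2h$ on the circle, we
obtain
\[
\E[-\mathbf 1_{E\cap I}\log P]\le2\,\E[\mathbf 1_Ih]
\le82\,\delta\,h(re^{i\varphi_I})\le CM^2/d .
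\]

\paragraph{The number of arcs that meet $E$.}
Bernstein's inequality for $P-1$ gives $|P'|\le4d$. An arc that meets $E$
therefore contains a subarc of length $1/(16d)$ on which $P<3/4$. This subarc
contributes at least $c/d$ to $\E(1-P)^2$. By \eqref{eq:P}, at most $CM$ arcs
meet $E$. Summing their contributions proves \eqref{eq:goal}. \qed

\end{document}
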